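\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{{\cal L}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{A short proof of the moment expansion for a stationary process\\ driven by Ornstein-Uhlenbeck noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lehle and Peinke expanded the conditional mean and variance of the increments of a stationary scalar process $X(t)$ driven by Ornstein-Uhlenbeck noise, for small time increments $\tau$ and small correlation times $\theta$. Their formal derivation evaluates a stochastic Taylor series term by term. Here, the expansion is obtained from one recursion for Hermite moments. Its first three members combine into an integral equation, whose iteration produces the basis functions together with their coefficients. After $N$ terms, the error is proved to be $O(\theta^2+\tau^{N+1})$, uniformly for conditioning values in a compact set. The case $N=3$ is the result of Lehle and Peinke. We assume smooth coefficient functions, a noise amplitude without zeros, and a bound, uniform in $\theta$, on a stationary moment of $X$ of some order greater than two. These assumptions are verified for the heavy-tailed test system of Lehle and Peinke.
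\end{abstract}

\maketitle

\section{Introduction}

A fluctuating scalar quantity $X(t)$ is often modeled by an equation
\begin{equation}\label{X}
\dot X=f(X)+g(X)\,\eta(t).
\end{equation}
If the force $\eta(t)$ has a finite correlation time $\theta>0$, the standard choice for it is the stationary Ornstein-Uhlenbeck process
\begin{equation}\label{eta}
\theta\,\dot\eta=-\eta+\xi(t),
\end{equation}
where $\xi=\dot W$ is the derivative of a standard Wiener process. Usually only $X$ is recorded. Information on $f$, $g$ and $\theta$ must then be drawn from quantities like the mean $M^{(1)}(\tau,x)$ and the variance $M^{(2)}(\tau,x)$ of the increment $\Delta X=X(\tau)-x$, conditioned on $X(0)=x$.

For white noise, such moments can be expanded in powers of the backward Fokker-Planck operator (see, e.g., \cite{honisch}). Lehle and Peinke \cite{lehle} treated the colored case. They found that, for $\tau=O(\eps)$ and $\theta=O(\eps^2)$, both moments are combinations of three explicit functions $r_i(\tau)$ up to an error $O(\eps^4)$, and they expressed the coefficients of $r_1$ by $f$, $g$ and $\theta$. Their derivation uses a stochastic Taylor series, a product rule for its iterated integrals, the multi-point correlations of the noise, and a formal double series for the stationary density of $(X,\eta)$. For the mean alone, 32 iterated integrals enter, and the functions $r_i$ appear only after cancellations and a change of basis. The later estimators of Refs.~\cite{willers,dieball} rest on relations between two consecutive increments instead. We know of no other derivation of the expansion.

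Here, we prove the expansion without any of these four tools. We make two assumptions.
\begin{itemize}
\item[(i)] The functions $f$ and $g$ are smooth on $\mathbb R$ and independent of $\theta$, and $g$ has no zeros, say $g>0$.
\item[(ii)] For each small $\theta$, the pair $(X,\eta)$ is a stationary solution of Eqs.~(\ref{X}) and (\ref{eta}), and $\av{|X|^q}\le C$ with constants $q>2$ and $C$ that do not depend on $\theta$.
\end{itemize}
As usual, a solution is understood to be independent of the future of $\xi$. Smoothness, stationarity and division by $g$ are also used in Ref.~\cite{lehle}. The moment bound takes the place of the decay of the density that is presumed there without being quantified. No growth condition is put on $f$ or $g$. Throughout, $O(\cdot)$ is uniform for $x$ in any fixed compact set, for times in $[0,1]$, and for sufficiently small $\theta$.

Several ingredients are known. Hermite moment equations are classical \cite{risken}. Their stationary form is solved by a power series ansatz in Refs.~\cite{lehle,martin}; we replace this ansatz by an induction. The operator $\cL$ found below is the adjoint of the small-$\theta$ Fokker-Planck operator of Sancho \emph{et al.}~\cite{sancho,haenggi}, and effective Markovian descriptions of stationary correlation functions were developed, e.g., in Ref.~\cite{hernandez}. Cancelling a fast term by a small correction of the observable is the perturbed test function idea of Ref.~\cite{psv}. Our contribution is the reduction of the problem to one integral equation, Eq.~(\ref{key}), with an error bound that holds pointwise in $x$.

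Section~\ref{sec_force} collects what is needed about the force. The recursion is derived in Sec.~\ref{sec_rec} and its solutions are bounded in Sec.~\ref{sec_size}. Section~\ref{sec_form} gives the integral equation, and Sec.~\ref{sec_result} the resulting theorem. In Sec.~\ref{sec_example}, which is not part of the proof, the assumptions are checked for an example. Two estimates that control the conditioning are proved in the appendices.

\section{Stochastic force}\label{sec_force}

The force is Gaussian with variance $1/(2\theta)$. We use the rescaled Hermite polynomials $P_n(\eta):=(4\theta)^{-n/2}H_n(\sqrt\theta\,\eta)$, so that $P_0=1$, $P_1=\eta$ and
\begin{equation}\label{hermite}
\eta P_n=P_{n+1}+\frac{n}{2\theta}P_{n-1},\qquad
\Big(-\frac{\eta}{\theta}\,\partial_\eta+\frac{1}{2\theta^2}\,\partial_\eta^2\Big)P_n=-\frac n\theta P_n .
\end{equation}
The operator in brackets is the generator of Eq.~(\ref{eta}). With $\|F\|:=\av{F^2}^{1/2}$, we have $\|P_n(\eta)\|=O(\theta^{-n/2})$.

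Let $F$ be a square-integrable functional of the path $\eta(t\ge0)$, and let $\rho_F(x):=\av{F\,\delta(X(0)-x)}$ be the density of $X(0)$ weighted by $F$. In Appendix~\ref{app_smooth}, an integration by parts in one Gaussian variable shows that $\rho_F$ is a smooth function with
\begin{equation}\label{smooth}
\partial_x^j\rho_F=O(\|F\|),\qquad j=0,1,2,\ldots,
\end{equation}
where the constants depend neither on $F$ nor on $\theta$. The choice $F=1$ gives the stationary density $p$ of $X$.

Wherever $p(x)>0$, conditioning on $X(0)=x$ thus has a pointwise meaning. The force is averaged according to $\av{F|x}:=\rho_F(x)/p(x)$, and $X(t)$ is the solution of Eq.~(\ref{X}) that starts at $x$. Since $\xi(t>0)$ is independent of $(X(0),\eta(0))$, it remains white and independent of $\eta(0)$ under this conditioning. A solution that reaches $\pm\infty$ is left there; by Appendix~\ref{app_tail}, this has probability zero.

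\section{Moment equations}\label{sec_rec}

We call a smooth function $h$ a test function if $h'$ has compact support. The operators $L_0:=f\partial_x$ and $L_1:=g\partial_x$ map test functions to test functions. Define
\begin{equation}
m_n[h](t):=\av{P_n(\eta(t))\,h(X(t))\,|\,x},\qquad
D_n[h]:=m_n[h]-\tfrac12 m_{n-1}[L_1h].
\end{equation}
By Eq.~(\ref{X}), the time derivative of $h(X)$ is $L_0h+\eta L_1h$. It\^o's formula and Eq.~(\ref{hermite}) therefore give the exact recursion
\begin{equation}\label{rec}
\dot m_n[h]=-\frac n\theta D_n[h]+m_n[L_0h]+m_{n+1}[L_1h],
\end{equation}
where the first term on the right is absent for $n=0$. The stochastic integral has zero mean because $\eta(0)$ has conditional moments of all orders, by Eq.~(\ref{smooth}).

The same recursion holds for the unconditioned averages. These are constant in time and equal $\int h\,p_n\,dx$, where $p_n:=\rho_{P_n(\eta(0))}$ and $p_0=p$. For $n=0$ we get $\int h'(fp+gp_1)\,dx=0$ for all test functions, which is the zero-flux relation of Ref.~\cite{lehle},
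\begin{equation}\label{flux}
fp+gp_1=0,\qquad\text{that is,}\qquad \av{\eta(0)|x}=-f/g .
\end{equation}
For $n\ge1$, an integration by parts gives
\begin{equation}\label{stat}
p_n=-\tfrac12(gp_{n-1})'-\frac\theta n\,(fp_n+gp_{n+1})' .
\end{equation}

\section{Magnitude of the moments}\label{sec_size}

Although $P_n(\eta)$ is of size $\theta^{-n/2}$, both $p_n$ and $m_n$ stay bounded as $\theta\to0$. To see this, we show by induction on $l$ that
\begin{equation}\label{ind}
p_n=O\big(1+\theta^{(l-n)/2}\big)\qquad\text{for all }n\ge0,
\end{equation}
together with all derivatives in $x$. For $l=0$, and also for $n=0$, this follows from Eq.~(\ref{smooth}). If it holds for some $l$, each term on the right of Eq.~(\ref{stat}) is $O(1+\theta^{(l+1-n)/2})$, so it holds for $l+1$. Taking $l=n$ shows that $p_n$ and its derivatives are $O(1)$.

Next, $p$ is bounded from below. Equation~(\ref{stat}) with $n=1$ and Eq.~(\ref{flux}) now give $(gp)'=2fp/g+O(\theta)$, hence
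\begin{equation}
p(x)=\frac{c_\theta}{g(x)}\exp\Big(\int_0^x\frac{2f}{g^2}\,dy\Big)+O(\theta),\qquad c_\theta=g(0)p(0).
\end{equation}
By (ii), some fixed interval has probability at least $1/2$. Thus $c_\theta$ stays away from zero, and $1/p=O(1)$.

Finally, we repeat the induction with $m_n[h]$ in place of $p_n$, for all test functions at once. The cases $l=0$ and $n=0$ follow from $|m_n[h]|\le\sup|h|\,\av{|P_n(\eta(t))|\,|x}$ and Eq.~(\ref{smooth}). For $n\ge1$, Eq.~(\ref{rec}) describes a relaxation at the rate $n/\theta$, so that
\begin{equation}
|m_n[h](t)|\le|m_n[h](0)|+\sup_{[0,1]}\Big|\tfrac12m_{n-1}[L_1h]+\frac\theta n\big(m_n[L_0h]+m_{n+1}[L_1h]\big)\Big| .
\end{equation}
The initial value is $hp_n/p=O(1)$, and the other terms have the same form as in Eq.~(\ref{stat}). The induction step is therefore unchanged, and
\begin{equation}\label{bounded}
m_n[h]=O(1)\qquad\text{for all }n\ge0 .
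\end{equation}

\section{Functional form of $m_0$}\label{sec_form}

Fix a test function $h$, and put $D:=D_1[L_1h]$ and
\begin{equation}
G:=L_0+\tfrac12L_1^2,\qquad K:=L_1L_0-L_0L_1=(f'g-fg')\,\partial_x,\qquad
\cL:=G+\frac\theta2KL_1 .
\end{equation}
Since $\dot D=\dot m_1[L_1h]-\frac12\dot m_0[L_1^2h]$, the members $n=0$ and $n=1$ of Eq.~(\ref{rec}) give
\begin{align}
\dot m_0[h]&=m_0[Gh]+D,\label{m0}\\
\dot D+D/\theta&=\tfrac12m_0[KL_1h]+D_1[L_0L_1h]+D_2[L_1^2h].\label{D}
\end{align}
Adding $\theta$ times the second equation to the first, we obtain
\begin{equation}\label{sum}
\frac{d}{dt}\big(m_0[h]+\theta D\big)=m_0[\cL h]+\theta\big(D_1[L_0L_1h]+D_2[L_1^2h]\big).
\end{equation}

We integrate this identity from $0$ to $\tau$ and use Eq.~(\ref{bounded}) twice. First, integrating Eq.~(\ref{rec}) shows that $\int_0^\tau D_n\,dt=O(\theta)$ for $n\ge1$ and any test function. The last term of Eq.~(\ref{sum}) thus contributes $O(\theta^2)$. Second, the right-hand side of Eq.~(\ref{D}) is $O(1)$, so that $D(\tau)=D(0)e^{-\tau/\theta}+O(\theta)$. Here, by Eq.~(\ref{flux}),
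\begin{equation}
D(0)=-\frac fg\,L_1h-\tfrac12L_1^2h=-Gh(x)=-\cL h(x)+O(\theta).
\end{equation}
For the mean increment $\mu[h]:=m_0[h]-h(x)$, the outcome is
\begin{equation}\label{key}
\mu[h](\tau)=r_1(\tau)\,\cL h(x)+\int_0^\tau\mu[\cL h](t)\,dt+O(\theta^2),
\end{equation}
where $r_1$ is the first of the functions
\begin{equation}\label{r}
r_1(\tau):=\tau-\theta\big(1-e^{-\tau/\theta}\big),\qquad
r_i(\tau):=\int_0^\tau r_{i-1}\,dt=\frac{\tau^i}{i!}-\theta\,r_{i-1}(\tau),\quad i\ge2 .
\end{equation}
The last equality follows by repeated integration of $r_1+\theta\dot r_1=\tau$. These are the basis functions of Ref.~\cite{lehle}. They obey $0\le r_i\le\tau^i$.

Each $\cL^ih$ is a polynomial in $\theta$ whose coefficients are test functions, so Eq.~(\ref{key}) may be inserted into itself. It also shows that $\mu=O(\tau+\theta^2)$. Applying it $N$ times and setting $r_0:=1$, we find
\begin{equation}\label{series}
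\av{h(X(\tau))|x}=\sum_{i=0}^N r_i(\tau)\,\cL^ih(x)+O(\theta^2+\tau^{N+1}).
\end{equation}

\section{Conditional moments of $\Delta X$}\label{sec_result}

Equation~(\ref{series}) also holds for $h=x$ and $h=x^2$. Indeed, for $|x|\le a$, cut these functions off smoothly outside $[-a-1,a+1]$. This leaves the sum unchanged, and by Appendix~\ref{app_tail} it changes the left-hand side by $O(\tau^{N+1})$.

The choice $h=x$ gives $M^{(1)}$. For $M^{(2)}=\av{X(\tau)^2|x}-\av{X(\tau)|x}^2$ we need the products of the $r_i$. By Eq.~(\ref{r}), $r_i=(\tau-\theta)^i/i!+O(\theta^2)$ for $i\ge2$, while $r_1=(\tau-\theta)+\theta e^{-\tau/\theta}$. The exponential term becomes $O(\theta^2)$ when multiplied by a factor $O(\tau+\theta)$, because $\tau e^{-\tau/\theta}\le\theta$. Hence
\begin{equation}
r_i\,r_j=\binom{i+j}{i}r_{i+j}+O(\theta^2),\qquad i,j\ge0 .
\end{equation}
Squaring the expansion of $\av{X(\tau)|x}$ with this rule completes the proof of the following result.

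\medskip\noindent\textbf{Theorem.} \emph{Assume (i) and (ii), and let $N\ge1$. Uniformly for $x$ in a compact set, $0\le\tau\le1$ and small $\theta$,}
\begin{equation}\label{main}
M^{(k)}(\tau,x)=\sum_{i=1}^N\lambda_i^{(k)}(x)\,r_i(\tau)+O(\theta^2+\tau^{N+1}),\qquad k=1,2,
\end{equation}
\emph{with the functions $r_i$ of Eq.~(\ref{r}) and the coefficients}
\begin{equation}
\lambda_i^{(1)}=\cL^ix,\qquad
\lambda_i^{(2)}=\cL^ix^2-\sum_{j=0}^i\binom ij(\cL^jx)(\cL^{i-j}x).
\end{equation}

In particular, $\lambda_1^{(1)}=\cL x$ and $\lambda_1^{(2)}=\cL x^2-2x\cL x$ are the coefficients of $\partial_x$ and $\frac12\partial_x^2$ in $\cL$. Since $KL_1=(f'g-fg')(g'\partial_x+g\partial_x^2)$, they are
\begin{subequations}\label{lambda}
\begin{align}
\lambda_1^{(1)}&=f+\tfrac12gg'+\tfrac12\theta\,(f'gg'-fg'^2),\\
\lambda_1^{(2)}&=g^2+\theta\,(f'g^2-fgg').
\end{align}
\end{subequations}
For $N=3$, $\tau=O(\eps)$ and $\theta=O(\eps^2)$, the error is $O(\eps^4)$, and Eqs.~(\ref{r}), (\ref{main}) and (\ref{lambda}) are the result of Lehle and Peinke.

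\section{Example}\label{sec_example}

The system simulated in Ref.~\cite{lehle} has unbounded coefficients and heavy tails,
\begin{equation}
f=-x+\tfrac12x^2-\tfrac14x^3,\qquad g=1+\tfrac14x^2 .
\end{equation}
We show that it has stationary solutions satisfying (ii) with $q=4$. In this section, primes refer to the variable $z=2\arctan(x/2)\in(-\pi,\pi)$. Equation~(\ref{X}) becomes $\dot Z=-U'(Z)+\eta$ with $U'=x-2+2/g$ and $U''=g-x/g\ge0$. The pair formed by $Z$ and $v=\dot Z$ has the generator
\begin{equation}
{\cal A}=v\,\partial_z-\frac{\gamma v+U'}{\theta}\,\partial_v+\frac{1}{2\theta^2}\,\partial_v^2,\qquad \gamma=1+\theta U''\ge1 .
\end{equation}
As $x\to\pm\infty$, the difference $U-2\ln g$ has finite limits. Thus $e^U\sim c_\pm x^4$ with $c_\pm>0$, and $\psi:=\int_0^ze^U dz\sim\frac43c_\pm x^3$. Consider
\begin{equation}
\Lambda:=2\theta\,e^{U+(\theta v^2-1)/2}+\theta\psi v+\int_0^z\gamma\psi\,dz .
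\end{equation}
For fixed $\theta$, the second term is bounded by a multiple of the power $3/4$ of the first, and the third is nonnegative. So $\Lambda\to\infty$ as $|x|+|v|\to\infty$. Using $\gamma\ge1$ and then $se^{s/2}\ge s$ with $s=\theta v^2-1$, we get
\begin{equation}
{\cal A}\Lambda\le e^{U+(\theta v^2-1)/2}(1-\theta v^2)+\theta v^2e^U-\psi U'
\le e^U-\psi U'\le C-\tfrac14e^U .
\end{equation}
The last step uses $\psi U'/e^U\to4/3$, and $C$ does not depend on $\theta$.

The usual Lyapunov argument \cite{khasminskii} now applies. By Dynkin's formula, solutions do not explode, and the long-time averages of $\av{e^U}$ are at most $4C$. The time-averaged laws of $(X,\eta)$ are therefore tight, and any limit point is a stationary law with $\av{e^U}\le4C$. This bounds $\av{X^4}$ uniformly in $\theta$.

\section{Conclusions}

Under assumptions (i) and (ii), the expansion of Lehle and Peinke follows from the recursion (\ref{rec}). Equation~(\ref{series}) explains its form. It is the white-noise series $\sum_i(\tau^i/i!)\,G^ih$, with $G$ replaced by $\cL$ and $\tau^i/i!$ replaced by $r_i(\tau)$. The proof yields all coefficients and any order in $\tau$, and it needs no relation between $\tau$ and $\theta$.

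The error bound is local in $x$. Integrals over all $x$, such as the autocovariance, require further control of the tails and have not been considered here.

\appendix

\section{Smoothness of $\rho_F$}\label{app_smooth}

We prove Eq.~(\ref{smooth}) by showing that a Fourier transform decays. Localizing on a short time interval whose length depends on the frequency is an idea taken from Refs.~\cite{fournier,demarco,hayashi}. The integration by parts is a one-variable case of that used in Malliavin calculus.

The smooth change of variable $z=\int_0^x dy/g(y)$ turns Eq.~(\ref{X}) into $\dot Z=b(Z)+\eta$ on an open interval $I$, where $b=f/g$. Let $\phi$ be smooth with compact support in $I$. By Fourier inversion, it suffices to show that, for every $j$ and large $|\omega|$,
\begin{equation}\label{fourier}
\big\langle F\,\phi(Z(0))\,e^{i\omega Z(0)}\big\rangle=O\big(\|F\|\,|\omega|^{-j/4}\big).
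\end{equation}
We work on the time interval $[-T,0]$ with $T:=|\omega|^{-1/2}$.

First, $b$ is cut off. By Eq.~(\ref{eta}),
\begin{equation}
\int_s^t\eta\,dt'=\int_0^\infty e^{-u}\big[W(t-\theta u)-W(s-\theta u)\big]\,du .
\end{equation}
Let $S_T$ be the supremum of $|\int_s^t\eta\,dt'|$ for $s,t$ in a given interval of length $T$. By Minkowski's inequality, its moments are at most those of the same quantity for $W$. Hence, uniformly in $\theta$,
\begin{equation}\label{exit}
\Pr(S_T>\delta)=O(T^j)\qquad\text{for all }j\text{ and fixed }\delta>0 .
\end{equation}
Choose $\delta$ and a smooth, compactly supported $\tilde b$ that equals $b$ within distance $2\delta$ of the support of $\phi$. Let $\tilde Z$ solve the equation with $\tilde b$ in place of $b$, starting from $\tilde Z(-T)=Z(-T)$. Suppose that $S_T\le\delta$ and $T\sup|\tilde b|<\delta$. If one of the two solutions ends in the support of $\phi$, it has stayed within distance $2\delta$ of it, and the two coincide. By Eq.~(\ref{exit}) and the Cauchy-Schwarz inequality, replacing $Z$ by $\tilde Z$ in Eq.~(\ref{fourier}) thus costs $O(\|F\|T^{j/2})$, which is of the required size.

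Second, one Gaussian variable is split off the force. Take a fixed smooth bump on $(-1,0)$ and rescale it to a function $\kappa\ge0$ with support in $(-T,0)$ and $\int\kappa\,dt=1$. Put
\begin{equation}
w:=\kappa+\theta\dot\kappa,\qquad \sigma^{-2}:=\int w^2dt=O(T^{-3}),\qquad \zeta:=\sigma^2\!\int w\,dW .
\end{equation}
Then $\zeta$ is Gaussian with variance $\sigma^2$, and Eq.~(\ref{eta}) gives $\av{\zeta\,\eta(t)}=\sigma^2\kappa(t)$. So $\eta^\perp:=\eta-\zeta\kappa$ is independent of $\zeta$. As $\zeta$ involves only noise after the time $-T$, it is also independent of the pair $(Z(-T),\eta^\perp)$.

Hold this pair fixed. Then $F$ is fixed, since $\kappa(t\ge0)=0$, and $\tilde Z(0)=\Phi(\zeta)$ is a function of $\zeta$ alone. Differentiating the equation for $\tilde Z$ gives
\begin{equation}
\partial_\zeta\tilde Z(t)=\int_{-T}^t\kappa(s)\exp\Big(\int_s^t\tilde b'(\tilde Z(u))\,du\Big)\,ds .
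\end{equation}
Therefore $\Phi'\ge\exp(-\sup|\tilde b'|)$, and repeated differentiation bounds $\Phi',\Phi'',\ldots$ by constants that depend only on $\tilde b$. The $j$-th derivative of the Gaussian density $\nu$ of $\zeta$ has $L^1$-norm $O(\sigma^{-j})=O(T^{-3j/2})$. Integrating by parts $j$ times with $e^{i\omega\Phi}=(i\omega\Phi')^{-1}\partial_\zeta e^{i\omega\Phi}$, we get
\begin{equation}
\int\nu(\zeta)\,\phi(\Phi(\zeta))\,e^{i\omega\Phi(\zeta)}\,d\zeta=O\big(|\omega|^{-j}T^{-3j/2}\big)=O\big(|\omega|^{-j/4}\big).
\end{equation}
Multiplying by $F$ and averaging over the fixed pair proves Eq.~(\ref{fourier}).

\section{Large increments}\label{app_tail}

Let $|x|\le a$ and $R\ge a+1$. We show that, for all $j$ and all $0<s<q$, uniformly in $R$,
\begin{equation}\label{tail}
\Pr\big(|X(\tau)|>R\,\big|\,x\big)=O(\tau^jR^{-s}).
\end{equation}
Taking $s>2$ and integrating against $R\,dR$ then shows that the region $|X(\tau)|>a+1$ contributes $O(\tau^j)$ to the first two conditional moments, as used in Sec.~\ref{sec_result}.

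Let $F$ be the indicator of the event that the solution started at $x$ exceeds $R$ at time $\tau$. This is a functional of $\eta(t\ge0)$. The lower tail is treated in the same way, and $1/p=O(1)$, so it suffices to bound $\rho_F(x)$.

For small $\tau$, the event requires $S_\tau>\delta$ with some fixed $\delta>0$. Equations~(\ref{smooth}) and (\ref{exit}) thus give $\rho_F(x)=O(\tau^j)$ for all $j$.

Solutions driven by the same force do not cross. If $F=1$ and $X(0)\ge x$, the stationary solution therefore obeys $X(\tau)>R$, and (ii) yields $\int_x^\infty\rho_F\,dy=O(R^{-q})$. Now compare $\rho_F\ge0$ on $[x,x+d]$, $d\le1$, with its Taylor polynomial of degree $j-1$. The difference is $O(d^j)$ by Eq.~(\ref{smooth}), and the value of such a polynomial at $x$ is bounded by a constant times its mean modulus on the interval. Hence
\begin{equation}
\rho_F(x)=O\big(d^{-1}R^{-q}+d^j\big).
\end{equation}
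Choosing $d=R^{-q/(j+1)}$ with $j$ large gives $\rho_F(x)=O(R^{-s})$ for every $s<q$. A weighted geometric mean of the two bounds on $\rho_F(x)$ proves Eq.~(\ref{tail}).

\end{document}
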